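# Breakdown threshold of least-squares estimation under random deception attacks and time-correlated additive noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random deception attack replaces each measurement by white noise with some probability. Linear and quadratic least-squares (LS) estimators are available for this model, but they do not show how frequent the attacks must be to defeat every estimator. In this paper, that question is answered up to constant factors in the fast-sampling limit. A signal with diffusive regularity is sampled $N$ times on a fixed interval through finitely valued random parameter matrices. The $n$-dimensional measurements carry a nondegenerate time-correlated noise of diffusion type. Each one survives with probability $p$ and is otherwise replaced by an independent draw from an attack law. The critical survival probability is $N^{-1/2}$ for $n=1$ and $(N\log N)^{-n/(n+2)}$ for $n\ge2$. Well below it, any attack law with a positive continuous density makes all estimators useless. Well above it, an explicit algorithm that knows neither $p$ nor the attack law locates the uncorrupted measurement curves to any fixed accuracy. If the parameter matrix is deterministic, the attack-free optimal error is then attained in the limit. Under Gaussian attack noise, polynomial estimators of any fixed degree break down at $N^{-1/2}$, so their threshold is optimal only for scalar measurements.

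## 1. Introduction

Measurements sent over a network can be lost, distorted or falsified before they reach the estimator. Random parameter matrices describe many of the accidental faults, including missing measurements. When the sampling rate is high, the sensor noise is also correlated from one sample to the next, and it is usually modeled by a first-order recursion [1, 2].

Deliberate falsification is often described by random deception attacks, which cancel the true measurement and insert noise in its place [1–3]. In the models of [1, 2] the inserted noise is white, and the attack may succeed with probability close to one. This differs from the theory of arbitrary corruptions [4, 5], in which the corrupted data must be a minority.

Such observations are not Gaussian, and the optimal estimator is hard to compute. Quadratic and polynomial estimators [6–8] are a standard compromise. Caballero-Águila and Linares-Pérez [1] derived quadratic filters and fixed-point smoothers for a model with all three features. They listed the effect of the attacks on performance among their key difficulties and studied it by simulation. Two basic questions remain. *How frequent can the attacks be before estimation becomes impossible? Do polynomial estimators work up to that limit?*

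Related questions arise for targets in clutter. Arias-Castro, Donoho and Huo [9] gave a detector, optimal up to constants, for a smooth planar curve among uniform random points, and left estimation open. The tracking of a random walker in noisy images is studied in [10, 11] through directed polymers. The closest mathematical work is that of Berger, Chong and Lacoin [12] on the heat equation in $\mathbb R^n$ with multiplicative Lévy noise. For $n\ge2$, they show that the solution is nondegenerate if $z^{1+2/n}|\log z|$ is integrable over the small jumps. They prove the converse for $n=2$, and up to a power of $\log|\log z|$ for $n\ge3$. Jumps of size $p$ at rate $N$ formally give the quantity $Np^{1+2/n}\log N$ that governs our problem. These works treat a background with a specified law, whereas here the attacker chooses it.

Our aim is to answer both questions as the sampling rate grows. There are three difficulties. *(1)* The attack law is unknown and may be singular. *(2)* The likelihood ratio is so heavy-tailed that its second moment gives the wrong threshold for $n\ge3$. *(3)* Near the threshold, the evidence lies in rare groups of close measurements, spread over many time scales.

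The contributions are as follows. *(a)* The critical survival probability is found in every dimension, with upper and lower bounds that match up to constants. *(b)* It is attained by an explicit algorithm, uniformly over all laws of independent, identically distributed attack noise. *(c)* Estimators of degree $D$ in each observed coordinate, with all cross products allowed, fail against Gaussian attack noise when $Np^2D^n$ is small. *(d)* Hence, for $n\ge2$ and a deterministic parameter matrix, there is a range of attack probabilities in which every fixed-degree estimator is asymptotically useless while the optimal one loses nothing. All results concern a fixed time interval and hypotheses (H1)–(H5) below.

Section 2 describes the model. Section 3 states the thresholds of the optimal and the polynomial estimators. Section 4 presents the algorithm, Section 5 gives an example, and Section 6 concludes. The proofs are in five appendices.

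*Notation.*

| Symbol | Meaning |
|---|---|
| $\lvert a\rvert$, $\lvert I\rvert$ | Euclidean norm of a vector, cardinality of a set |
| $\log$ | Natural logarithm |
| $\mathcal L(a)$ | Law of the random element $a$ |
| $\lVert\cdot\rVert$ | Total variation norm ($L^1$ distance between densities) |
| $\nu^N$ | Product of $N$ copies of $\nu$ |
| $E[a;\Omega]$ | Expectation of $a$ restricted to the event $\Omega$ |
| $C$ | A constant that does not depend on $N$ or $p$ |

## 2. Observation model

Consider a signal $x(t)\in\mathbb R^{n_x}$ and a noise $v(t)\in\mathbb R^n$, $t\in[0,1]$, sampled $N\ge3$ times. The actual measurements are
$$z_k=H_kx(k/N)+v(k/N),\qquad 1\le k\le N. \tag{1}$$
As in [1], the available observations are
$$y_k=(1-\lambda_k)z_k+\lambda_kw_k, \tag{2}$$
where $\lambda_k=1$ marks a successful attack. We call $y_k$ *genuine* if $\lambda_k=0$, and we write $Y=(y_1,\dots,y_N)$. The hypotheses are the following.

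**(H1)** The signal has zero mean, finite second moments and continuous paths, and $E|x(t)-x(s)|^2\le c_0|t-s|$.

**(H2)** The noise $v$ satisfies the same conditions. Moreover, for $s<t$, the conditional law of $v(t)$ given $\{v(r):r\le s\}$ has a density bounded by $c_0(t-s)^{-n/2}$.

**(H3)** The matrices $H_k$ are independent and identically distributed (i.i.d.). They take each value of a finite set $\mathcal H$ with probability at least $\pi_0>0$, and no other value.

**(H4)** The $\lambda_k$ are i.i.d. Bernoulli variables with $P(\lambda_k=0)=p$. The $w_k$ are i.i.d. with an arbitrary law $\nu$ on $\mathbb R^n$.

**(H5)** The processes $x$, $v$, $\{H_k\}$, $\{\lambda_k\}$ and $\{w_k\}$ are mutually independent.

The laws of $x$, $v$ and $H_k$ do not depend on $N$. An attack law is called *diffuse* if it has a density $\rho$ that is bounded away from zero on every compact set. Nondegenerate Gaussian laws are diffuse.

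**Remark 1.** Hypothesis (H2) holds for $dv=-Fv\,dt+G\,dW$ with $GG^T$ positive definite and a zero-mean, square-integrable initial value. The samples then obey $v_k=e^{-F/N}v_{k-1}+u_{k-1}$ with white $u_k$, which is the noise model of [1]. As in that paper, no evolution model is imposed on the signal. Neither process has to be Gaussian.

**Remark 2.** The genuine observations lie on the finitely many curves $z^H(t)=Hx(t)+v(t)$, $H\in\mathcal H$. We write
$$\mathcal Z(t)=\{z^H(t):H\in\mathcal H\}$$
for the unlabeled set of their positions. For missing measurements, $\mathcal H=\{0,H\}$ and $\mathcal Z(t)=\{v(t),Hx(t)+v(t)\}$.

## 3. Least-squares estimation

Fix $\tau\in[0,1]$. Estimating $x(\tau)$ from $Y$ is a filtering problem if $\tau=1$ and a fixed-point smoothing problem if $\tau<1$. The optimal error is
$$\mathcal E_N(p,\nu)=E\big|x(\tau)-E[x(\tau)\mid Y]\big|^2 .$$
We compare it with the errors obtained from no data and from exact knowledge of the curves:
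$$\mathcal E_{\rm prior}=E|x(\tau)|^2,\qquad \mathcal E_{\mathcal Z}=E\big|x(\tau)-E[x(\tau)\mid \mathcal Z(t),\,0\le t\le1]\big|^2 .$$

### 3.1. Threshold of the optimal estimator

Define
$$p_*=\begin{cases}N^{-1/2},&n=1,\\[2pt] (N\log N)^{-n/(n+2)},&n\ge2.\end{cases} \tag{3}$$

**Theorem 3.1.** *Assume (H1)–(H5) and let $\varepsilon>0$.*

*(a) For every diffuse $\nu$ there is $c>0$ such that*
$$\mathcal E_N(p,\nu)\ge\mathcal E_{\rm prior}-\varepsilon\qquad\text{whenever } p\le c\,p_* .$$

*(b) There are constants $\Lambda,N_0$ and estimators $\hat x_N(Y)$, all independent of $p$ and $\nu$, such that*
$$E|x(\tau)-\hat x_N(Y)|^2\le\mathcal E_{\mathcal Z}+\varepsilon\qquad\text{for all } N\ge N_0,\ \ p\ge\Lambda p_*\ \text{ and all laws }\nu .$$

*(c) If the parameter matrix is deterministic, then $\mathcal E_N(p,\nu)\ge\mathcal E_{\mathcal Z}$ for all $N,p,\nu$, and $\mathcal E_{\mathcal Z}$ is the limit of the attack-free optimal errors $\mathcal E_N(1,\nu)$.*

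*Proof.* See Appendix E. ∎

Thus, for a deterministic matrix and a diffuse attack law, the optimal error tends to the prior variance if $p/p_*\to0$, and to the attack-free error if $p/p_*\to\infty$. In (a) the estimator may know $p$ and $\nu$, while in (b) it knows neither. Part (a) rests on a stronger fact, which concerns the whole signal path $x$.

**Proposition 3.2.** *Assume (H1)–(H5). For every diffuse $\nu$ and $\eta>0$ there is $c>0$ such that $p\le c\,p_*$ implies*
$$\|\mathcal L(x,Y)-\mathcal L(x)\otimes\nu^N\|\le\eta .$$

*Proof.* See Appendix A. ∎

### 3.2. Threshold of the polynomial estimators

For $D\ge1$, let $\mathcal E^D_N(p,\nu)$ be the least error among polynomials in $Y$ of degree at most $D$ in each scalar coordinate. Products across sampling times are unrestricted. The quadratic estimator of [1] belongs to this class with $D=2$, and every polynomial estimator of total degree at most $D$ belongs to it.

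Let $\mathcal E_{\rm lin}$ be the error of the LS linear estimator of $x(\tau)$ based on the continuous record $\bar z(t)=E[H_1]x(t)+v(t)$, $0\le t\le1$.

**Theorem 3.3.** *Assume (H1)–(H5), and let $\nu$ be diffuse with finite moments of all orders.*

*(a) For every $\varepsilon>0$ there are $c>0$ and $N_0$ such that, for all $N\ge N_0$ and $D\ge1$,*
$$\mathcal E^D_N(p,\nu)\ge\mathcal E_{\rm prior}-\varepsilon\qquad\text{whenever } Np^2D^n\le c .$$

*(b) If $Np^2\to\infty$, the error of the LS affine estimator has upper limit at most $\mathcal E_{\rm lin}$.*

*Proof.* See Appendix B. ∎

**Remark 3.** A fixed higher degree may reduce the error, but it does not change the order of the threshold. For $n\ge2$, a polynomial estimator that improves on the prior by a fixed amount at $p=\Lambda p_*$ must have degree at least a constant times
$$N^{\frac{n-2}{n(n+2)}}(\log N)^{\frac2{n+2}} .$$

**Remark 4.** The gap between the two thresholds is due to the time correlation of the noise. Suppose that an independent i.i.d. noise with a bounded, compactly supported density $f$ is added to (1). The total variation bound in Appendix B then applies to the true observations, with $f(\cdot-z)$ in place of $g_z$. Against a diffuse attack law, all estimators therefore fail when $Np^2\to0$, in every dimension.

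## 4. Estimation algorithm

Partition $\mathbb R^n$ into the cubes $\delta(i+[0,1)^n)$, $i\in\mathbb Z^n$. Given $t\in(0,1]$, the algorithm uses the observations up to time $t$ to estimate the collection $\mathcal Q_\delta(t)$ of cubes that meet $\mathcal Z(t)$.

For $0<h\le t/3$, define a reference set and a window,
$$\mathcal R=\{k:k/N\le t/3\},\qquad \mathcal W=\{k:t-h<k/N\le t\}.$$
Let $\hat m_{\mathcal R}$ and $\hat m_{\mathcal W}$ be the empirical measures of the corresponding observations.

*Scalar measurements.* For $n=1$, select each cube $Q$ with
$$\hat m_{\mathcal W}(Q)-\hat m_{\mathcal R}(Q)\ge\frac1{h\sqrt N}. \tag{4}$$

*Vector measurements.* For $n\ge2$, set
$$\sigma=\big(4(n+2)N\log N\big)^{-2/(n+2)},\qquad s_0=\big((\log N)^2/N\big)^{2/n}.$$
For $j<k$ in $\mathcal W$, let $B_{jk}$ be the closed ball with center $y_j$ and radius $|y_k-y_j|$, and put
$$d_{jk}=\max\Big\{\frac{k-j}N,\ \hat m_{\mathcal R}(B_{jk})^{2/n},\ s_0\Big\}. \tag{5}$$
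Distances are thus measured by the amount of reference data that they enclose, which makes the procedure insensitive to the attack law. For $k\in\mathcal W$, compute recursively
$$\Gamma_k=1+\sum_j\Gamma_j\Big(\frac\sigma{d_{jk}}\Big)^{1+n/2}, \tag{6}$$
where $j<k$ runs over the indices in $\mathcal W$ such that $y_j$ and $y_k$ lie in the same cube. Select each cube that contains some $y_k$, $k\in\mathcal W$, with $\Gamma_k\ge N^2$. The recursion sums over chains of observations, in the spirit of the Shiryaev–Roberts statistic [13].

**Theorem 4.1.** *Assume (H1)–(H5), and fix $t\in(0,1]$ and $\varepsilon>0$. For every sufficiently small $\delta>0$ there are $h$, $\Lambda$ and $N_0$ with the following property. For all $N\ge N_0$, $p\ge\Lambda p_*$ and all laws $\nu$, the selected cubes are exactly those of $\mathcal Q_\delta(t)$ with probability at least $1-\varepsilon$.*

*Proof.* See Appendix D. ∎

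Near the threshold, consecutive genuine observations are typically $1/(Np)$ apart in time, and $\sigma Np$ has order $1/\log N$. A typical link between them therefore has weight much smaller than one in (6). The next result shows that a well-chosen subsequence still has a very large product of weights.

**Proposition 4.2.** *Let $M\ge2^{10}$ be a power of two, and let $J\ge M$ and $A\ge1$ be integers. Let $S$ contain each element of $\{1,\dots,A2^{J+M}\}$ independently with probability $q\ge2^{9-J}/M$. With probability at least $1-1/A$, there are $i_1<\dots<i_\ell$ in $S$ such that*
$$\prod_{r=1}^{\ell-1}\frac{2^J}{\max\{i_{r+1}-i_r,\,2^{J-M}\}}\ \ge\ 2^A. \tag{7}$$

*Proof.* See Appendix C. ∎

**Remark 5.** Groups of unusually close points are also exploited in [12]. Here they are merged in pairs over a hierarchy of scales, which avoids the loss of an iterated logarithm. The merging follows the mechanism of the recursive model of Collet, Eckmann, Glaser and Martin [14] and of Derrida and Retaux [15]. No result of these papers is used.

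### 4.1. Computational procedure

For $n\ge2$, the estimator of Theorem 3.1(b) is obtained as follows.

1. *Distances.* For each $j\in\mathcal W$, sort the distances from $y_j$ to the reference observations. Each $d_{jk}$ then follows by binary search.
2. *Recursion.* Compute (6) in time order and select the cubes. Steps 1 and 2 take $O(N^2\log N)$ operations. Once $\delta$ and $h$ are fixed, they use no model information.
3. *Signal estimate.* Repeat these steps at a fixed finite number of times $t$. Apply to the result a bounded approximation of the LS estimator of $x(\tau)$ based on the sets $\mathcal Q_\delta(t)$. This last map depends on the attack-free model only.

## 5. Illustrative example

*Signal and measurements.* Let $x,v_1,\dots,v_6$ be independent zero-mean stationary Gaussian processes with covariance $e^{-|t-s|}$. Six sensors measure $z_i=x+v_i$, so that $n=6$. The variable $x(\tau)-\frac17\sum_iz_i(\tau)$ has variance $1/7$ and is uncorrelated with every $z_j(s)$. Hence
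$$\mathcal E_{\rm prior}=1,\qquad\mathcal E_{\mathcal Z}=\mathcal E_{\rm lin}=1/7 .$$

*Effect of the attack probability.* Let the attack noise be nondegenerate Gaussian and let $p=N^{-\beta}$. Theorems 3.1 and 3.3 give the following exact limits of the error.

| Range of $\beta$ | Linear, quadratic or any fixed degree | Optimal estimator |
|---|---|---|
| $0\le\beta<1/2$ | $1/7$ | $1/7$ |
| $1/2<\beta\le3/4$ | $1$ | $1/7$ |
| $\beta>3/4$ | $1$ | $1$ |

Fixed-degree estimators need about $N^{1/2}$ genuine observations, whereas about $N^{1/4}(\log N)^{-3/4}$ are necessary and sufficient. The endpoint $\beta=3/4$ falls on the favorable side because of the logarithm in (3).

## 6. Conclusion

The breakdown threshold under i.i.d. deception attacks has been determined, up to constants, for measurements with time-correlated noise of diffusion type. Linear estimators reach it for scalar measurements. For vector measurements no fixed polynomial degree does, but a recursion that needs no knowledge of the attack does.

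The results are asymptotic. The proof of Theorem 4.1 requires a very large $N$ when $n\ge2$, and no numerical performance is claimed. For random parameter matrices, the benchmark $\mathcal E_{\mathcal Z}$ ignores how often each curve is sampled, so it may exceed the attack-free error. Further topics are continuously distributed parameter matrices and attack laws that change with time.

## Appendix A. Proof of Proposition 3.2

We use a truncated second moment argument, a standard method in detection theory [16]. For $R\ge1$, let
$$\Omega_R=\{|z^H(t)|\le R\text{ for all }H\in\mathcal H,\ t\in[0,1]\}.$$
By continuity, $P(\Omega_R)\to1$ as $R\to\infty$. Let $\rho_0>0$ be a lower bound for $\rho$ on $[-2R,2R]^n$.

*Likelihood ratios.* Condition on $\Theta=(x,v(0),H_1,\dots,H_N)$, and write $E_0$ for expectation under $\nu^N$. Let $I=\{i_1<\dots<i_\ell\}$ and $i_0=0$. By (H2) and (H5), $z_I=(z_k)_{k\in I}$ has a conditional density $f_I\le\prod_rc_0\big(N/(i_r-i_{r-1})\big)^{n/2}$. Hence
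$$L_I(y):=f_I(y_I)\prod_{k\in I}\frac{\mathbf 1\{|y_k|\le R\}}{\rho(y_k)}\ \le\ \omega(I):=\prod_{r=1}^\ell\frac{c_0}{\rho_0}\Big(\frac N{i_r-i_{r-1}}\Big)^{n/2},$$
with $L_\emptyset=\omega(\emptyset)=1$. We have $E_0L_I\le1$, and $E_0[L_S\mid y_I]\le L_I$ for $I\subset S$. If $I=S\cap S'$, then $L_S$ and $L_{S'}$ are conditionally independent given $y_I$ under $\nu^N$. Therefore
$$E_0[L_SL_{S'}]\le E_0L_I^2\le\omega(I). \tag{A1}$$

*Truncation.* Put $\vartheta=\min\{1,2/n\}$ and
$$b=\sum_{I\ne\emptyset}p^{|I|}\big(p^{|I|}\omega(I)\big)^\vartheta .$$
Summing over each gap separately gives $b\le\sum_{\ell\ge1}\gamma^\ell$, where
$$\gamma=\Big(\frac{c_0}{\rho_0}\Big)^\vartheta p^{1+\vartheta}\sum_{g=1}^N\Big(\frac Ng\Big)^{n\vartheta/2}\le2\Big(\frac{c_0}{\rho_0}\Big)^\vartheta\Big(\frac p{p_*}\Big)^{1+\vartheta}. \tag{A2}$$
Indeed, the sum over $g$ is at most $2N$ for $n=1$, and at most $2N\log N$ for $n\ge2$.

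Call a nonempty set $I$ *heavy* if $p^{|I|}\omega(I)>1$. Let $S=\{k:\lambda_k=0\}$, and call $S$ *light* if it has no heavy subset. Then
$$P(S\text{ is not light})\le\sum_{I\text{ heavy}}p^{|I|}\le b .$$
Define $L(y)=E\big[L_S(y)\mathbf 1\{S\text{ light}\}\big]$, averaging over $S$ only. The measure $L\,d\nu^N$ is the conditional law of $Y$, restricted to the event that $S$ is light and $|z_k|\le R$ for all $k\in S$. Its missing mass is thus
$$e:=1-E_0L\le b+P(\Omega_R^c\mid\Theta).$$

*Second moment.* Let $S'$ be an independent copy of $S$. Then $P(S\cap S'=I)\le p^{2|I|}$, and the intersection of two light sets is not heavy. By (A1), and since $u\le u^\vartheta$ on $[0,1]$,
$$E_0L^2\le1+\sum_{I\ne\emptyset,\ I\text{ not heavy}}p^{2|I|}\omega(I)\le1+b .$$
It follows that $E_0(L-1)^2\le b+2e$, and so
$$\|\mathcal L(Y\mid\Theta)-\nu^N\|\le e+\sqrt{b+2e}.$$
Average over $\Theta$ and use Jensen's inequality. First choose $R$ so that $P(\Omega_R^c)$ is small. Then use (A2) to choose $c$ so that $b$ is small. ∎

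The following consequence of near-independence is used twice below.

**Lemma A.1.** *Let $\xi=x(\tau)$. For every $\varepsilon>0$ there is $\eta>0$, depending only on $\varepsilon$ and $\mathcal L(\xi)$, with the following property. If $\|\mathcal L(\xi,Y')-\mathcal L(\xi)\otimes\nu^N\|\le\eta$ and $P(\Omega^c)\le\eta$, then every measurable $f$ satisfies $E[|\xi-f(Y')|^2;\Omega]\ge E|\xi|^2-\varepsilon$.*

*Proof.* Put $V_T=\inf_aE\min\{|\xi-a|^2,T\}$. The expectation in question is at least $V_T-2T\eta$, so it suffices to show that $V_T\to E|\xi|^2$.

The function $V_T$ is nondecreasing and at most $E|\xi|^2$. Take $a_T$ attaining it to within $1/T$. By Fatou's lemma, $a_T$ stays bounded as $T\to\infty$. Along a sequence with $a_T\to a$, Fatou's lemma gives $\lim V_T\ge E|\xi-a|^2\ge E|\xi|^2$. ∎

## Appendix B. Proof of Theorem 3.3

*(a)* If $p<1/N$ and $N$ is large, Proposition 3.2 and Lemma A.1 give the claim. Assume therefore that $p\ge1/N$ and $Np^2D^n\le c\le1/4$. Then $pD^n\le c$ and $p\le1/2$.

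We replace the observations by others that have the same moments but carry almost no information. Matching moments through a polynomial correction of a density is a device also used in [17].

The Chebyshev polynomials $U_j$ of the second kind are orthonormal for the weight $\frac2\pi\sqrt{1-u^2}$ on $[-1,1]$, and $|U_j(u)|\sqrt{1-u^2}\le1$. For $|a|\le1/2$, define
$$\kappa(a,u)=\frac2\pi\sqrt{1-u^2}\sum_{j=0}^{2D}U_j(a)U_j(u),\qquad|u|\le1,$$
and set $\kappa(a,u)=0$ for $|u|>1$. Then $\int\kappa(a,u)\varphi(u)\,du=\varphi(a)$ for every polynomial $\varphi$ of degree at most $2D$. Since $U_j(a)^2\le4/3$, we also have
$$|\kappa(a,u)|\le3D,\qquad\int\kappa(a,u)^2du\le\frac2\pi\sum_{j=0}^{2D}U_j(a)^2\le3D .$$

Let $R$, $\Omega_R$ and $\rho_0$ be as in Appendix A. For $|z|\le R$, put
$$g_z(y)=\prod_{i=1}^n\frac1{2R}\,\kappa\Big(\frac{z^{(i)}}{2R},\frac{y^{(i)}}{2R}\Big).$$
This function is supported in $[-2R,2R]^n$. It has the same moments as the point mass at $z$, up to degree $2D$ in each coordinate. Both $\sup|g_z|$ and $\int g_z^2$ are at most $(3D)^n$.

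Given $\Xi=(x,v,H_1,\dots,H_N)$, the $y_k$ are independent, equal to $z_k$ with probability $p$ and drawn from $\nu$ otherwise. On $\Omega_R$, set
$$q_k=(1-p)\rho+p\,g_{z_k}.$$
This is a probability density as soon as $3^nc\le\rho_0/2$. Given $\Xi$, let $Y'$ have density $\prod_kq_k$ on $\Omega_R$ and law $\nu^N$ outside $\Omega_R$. If $f$ has degree at most $D$ in each coordinate, the matching of moments gives
$$E|x(\tau)-f(Y)|^2\ge E[|x(\tau)-f(Y)|^2;\Omega_R]=E[|x(\tau)-f(Y')|^2;\Omega_R]. \tag{B1}$$

On the other hand, $\int q_k^2/\rho=1+p^2\big(\int g_{z_k}^2/\rho-1\big)\le1+p^2(3D)^n/\rho_0$. Multiplying over $k$ and using the Cauchy–Schwarz inequality, we obtain
$$\|\mathcal L(Y'\mid\Xi)-\nu^N\|^2\le\exp\big(Np^2(3D)^n/\rho_0\big)-1\le e^{3^nc/\rho_0}-1 .$$
Choose $R$ large and then $c$ small, and apply Lemma A.1 to (B1).

*(b)* For an interval $T\subset[0,1]$, consider the affine statistic
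$$\frac1{Np}\sum_{k/N\in T}\big(y_k-(1-p)E[w_1]\big).$$
Its conditional mean given $(x,v)$ is $N^{-1}\sum_{k/N\in T}\bar z(k/N)$, and its expected conditional variance is $O(1/(Np^2))$. It therefore converges in mean square to $\int_T\bar z(t)\,dt$. By mean-square continuity, the components of these integrals generate the same closed linear space as those of the process $\bar z$. This proves (b). ∎

## Appendix C. Proof of Proposition 4.2

By monotonicity we may take $q=2^{9-J}/M$, so that $q2^J\le1/2$. For a nonempty finite set $I$, let its *score* $\mathrm{sc}(I)$ be $2^J$ times the product in (7). If $I$ lies to the left of $I'$, then
$$\mathrm{sc}(I\cup I')\ge\frac{\mathrm{sc}(I)\,\mathrm{sc}(I')}g\qquad\text{for every } g\ge\max\{\min I'-\max I,\ 2^{J-M}\}. \tag{C1}$$

For a block of $2^j$ consecutive integers, let $2^{j+X_j}$ be the largest score of a nonempty subset of $S$ in the block. Set $X_j=-\infty$ if the block does not meet $S$. Disjoint blocks give independent copies of $X_j$. We show by descending induction that, for $m=M,M/2,\dots,2^8$,
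$$P(X_{J+M-m}\ge u)\ge2^{16}m^{-2}2^{-u}\qquad\text{for all integers }u\in[m/2,m], \tag{C2}$$
and that for $m<M$ the constant $2^{16}$ can be replaced by $2^{20}$.

*First scale.* Let $m=M$. A block of length $2^J$ contains at least $2^{J-1}2^{J-u}$ pairs at distance at most $2^{J-u}$. Each such pair has score at least $2^{J+u}$, because $2^{J-u}\ge2^{J-M}$. The probability that $S$ meets the block in exactly a given pair is at least $q^2(1-q2^J)\ge q^2/2$. These events are disjoint, so
$$P(X_J\ge u)\ge2^{2J-u-2}q^2=2^{16}M^{-2}2^{-u}.$$

*Induction step.* Suppose that (C2) holds for $m=2b\ge2^9$. Put $j=J+M-m$ and $\alpha=2^{16}m^{-2}\le1/4$. Divide a block of length $2^{j+b}$ into $2^b$ sub-blocks of length $2^j$.

Consider a random mark that equals $a$ with probability $\alpha2^{-a-1}$ for each $a\in\{b,\dots,2b\}$, and equals $-\infty$ otherwise. By (C2), it is stochastically dominated by $X_j$. We may therefore attach independent marks to the sub-blocks, each at most the corresponding copy of $X_j$. A mark is finite with probability at most $\alpha2^{-b}$.

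Fix an integer $u\in[b/2,b]$. For integers $a_1,a_2\ge0$ with $1\le a_1+a_2\le u$, set
$$i=b+a_1+a_2-u\in\{1,\dots,b\}.$$
Group the sub-blocks consecutively into groups of $2^i$, and consider the following event:

- exactly two sub-blocks have finite marks;
- they lie in the left and right halves of the same group;
- their marks are $b+a_1$ and $b+a_2$, respectively.

On this event, (C1) with $g=2^{j+i}$ gives a set of score at least
$$2^{2j+2b+a_1+a_2}\,2^{-j-i}=2^{j+b+u},$$
so that $X_{j+b}\ge u$. There are $2^{b-i}4^{i-1}$ possible pairs of positions. The event thus has probability at least
$$2^{b+i-2}\cdot\alpha^22^{-2b-a_1-a_2-2}\cdot(1-\alpha2^{-b})^{2^b}\ge\alpha^22^{-u-5}.$$
Different pairs $(a_1,a_2)$ give disjoint events, and there are at least $u^2/2\ge b^2/8$ such pairs. Hence
$$P(X_{j+b}\ge u)\ge\alpha^2b^22^{-u-8}=2^{20}b^{-2}2^{-u}.$$
Since $j+b=J+M-b$, this completes the induction.

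*Chaining.* Now put $j=J+M-256$. The last step, with $u=b=256$, gives $P(X_j\ge256)\ge16\cdot2^{-256}$. Divide the whole range into $2^{256}A$ blocks of length $2^j$. Call a block *good* if it contains a subset of $S$ of score at least $2^{j+256}$.

The number $G$ of good blocks dominates a binomial variable with mean $16A$. By Chebyshev's inequality, $G-1\ge8A$ with probability at least $1-1/A$. On that event, let $k_1<\dots<k_G$ be the indices of the good blocks, and join their subsets. In (C1) we may take $g=2^{j+1}(k_{r+1}-k_r)$ at the $r$th junction. The differences $k_{r+1}-k_r$ sum to at most $2^{256}A$. By the inequality of arithmetic and geometric means, the union has score at least
$$2^{J+M}\Big(\frac{2^{255}(G-1)}{2^{256}A}\Big)^{G-1}\ge2^{J+M}4^{8A}\ge2^{J+A}.$$
This is (7). ∎

## Appendix D. Proof of Theorem 4.1

All constants in this appendix are independent of $N$, $p$ and $\nu$. We begin with two facts.

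First, let $s\ge2t/3$. Condition on $x$, on $v$ up to time $t/3$, and on $(H_k,\lambda_k,w_k)_{k\in\mathcal R}$. By (H2) and (H5), $z^H(s)$ has a conditional density bounded by $c_0(3/t)^{n/2}$. By Fubini's theorem, every random probability measure $\mu$ determined by these conditioning variables satisfies
$$E\,\mu\{y:|y-z^H(s)|\le r\}\le Cr^n,\qquad r>0. \tag{D1}$$

Second, let $\Omega_0$ be the event that each curve $z^H$ stays in a single cube during $[t-h,t]$. Since $z^H(t)$ has a density, it lies almost surely in the interior of a cube. Given $\delta$, continuity thus lets us choose $h$ with $P(\Omega_0^c)\le\varepsilon/3$. On $\Omega_0$, all genuine observations in the window lie in cubes of $\mathcal Q_\delta(t)$.

**• Scalar measurements.** Let $\Delta(Q)$ be the left side of (4). Let $\zeta_{\mathcal W}$ and $\zeta_{\mathcal R}$ be the averages of $\mathcal L(z_k\mid x,v)$ over $\mathcal W$ and $\mathcal R$. Given $(x,v)$, the observations are independent, and the attack law cancels in the mean of $\Delta(Q)$. For large $N$,
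$$E[\Delta(Q)\mid x,v]=p\big(\zeta_{\mathcal W}(Q)-\zeta_{\mathcal R}(Q)\big),\qquad\sum_Q\mathrm{Var}(\Delta(Q)\mid x,v)\le\frac1{|\mathcal W|}+\frac1{|\mathcal R|}\le\frac3{hN}.$$
By Chebyshev's inequality, with probability at least $1-3h$ every $\Delta(Q)$ differs from its conditional mean by less than $1/(h\sqrt N)$. We also require $h\le\varepsilon/9$.

By (D1) and Markov's inequality, if $\delta$ is small enough, then with probability at least $1-\varepsilon/3$ we have $\zeta_{\mathcal R}(Q)\le\pi_0/2$ for all $Q\in\mathcal Q_\delta(t)$.

Suppose that these two events and $\Omega_0$ occur. If $Q\notin\mathcal Q_\delta(t)$, then $\zeta_{\mathcal W}(Q)=0$, and $Q$ is not selected. If $Q\in\mathcal Q_\delta(t)$, then $\zeta_{\mathcal W}(Q)\ge\pi_0$, so $\Delta(Q)\ge p\pi_0/2-1/(h\sqrt N)$. The cube is therefore selected if we take $\Lambda=4/(h\pi_0)$.

**• Vector measurements: no false cube is selected.** Put $U_{jk}=(1-p)\nu(B_{jk})$. Let $\Omega_1$ be the event that
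$$U_{jk}\le2\max\{\hat m_{\mathcal R}(B_{jk}),\,s_0^{n/2}\}\qquad\text{for all } j<k\text{ in }\mathcal W .$$
Given the observations in the window, the number of attacked reference observations in $B_{jk}$ is binomial with parameters $|\mathcal R|$ and $U_{jk}$. It is below half its mean with probability at most $\exp(-|\mathcal R|U_{jk}/8)$. Only pairs with $U_{jk}>2s_0^{n/2}$ matter, so
$$P(\Omega_1^c)\le N^2\exp\Big(-\frac{|\mathcal R|(\log N)^2}{4N}\Big)\longrightarrow0 .$$

On $\Omega_1$ we have $d_{jk}^{-1-n/2}\le\phi_{jk}(U_{jk})$, where
$$\phi_{jk}(u)=\max\Big\{\Big(\frac{k-j}N\Big)^{n/2},\ \frac u2\Big\}^{-1-2/n},\qquad\int_0^\infty\phi_{jk}(u)\,du=\frac{(n+2)N}{k-j}.$$

Let $\mathcal F_{k-1}$ be generated by $x$, $v$, all the $H_i$, and $(\lambda_i,w_i)_{i<k}$. On $\{\lambda_k=1\}$, the variable $U_{jk}$ is the distribution function of $|w-y_j|$ under the measure $(1-p)\nu(dw)$, evaluated at $|w_k-y_j|$. Hence, even if $\nu$ has atoms,
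$$P(\lambda_k=1,\ U_{jk}\le u\mid\mathcal F_{k-1})\le u,\qquad u\ge0 .$$
Since $\phi_{jk}$ is nonincreasing, it follows that
$$E[\lambda_k\phi_{jk}(U_{jk})\mid\mathcal F_{k-1}]\le\frac{(n+2)N}{k-j}. \tag{D2}$$

For $k\in\mathcal W$, define the $\mathcal F_k$-measurable variables
$$\Gamma^0_k=\lambda_k\Big(1+\sigma^{1+n/2}\sum_{j\in\mathcal W,\ j<k}\Gamma_j^0\,\phi_{jk}(U_{jk})\Big).$$
The choice of $\sigma$ gives $\sigma^{1+n/2}(n+2)N\sum_{g\le N}g^{-1}\le1/2$. By (D2) and induction, $E\Gamma_k^0\le2$. Thus $P(\max_k\Gamma^0_k\ge N^2)\le2/N$.

On $\Omega_0$, a cube outside $\mathcal Q_\delta(t)$ contains only attacked observations of the window. On $\Omega_0\cap\Omega_1$, induction gives $\Gamma_k\le\Gamma_k^0$ for all of them. The probability that $\Omega_0$ occurs and a false cube is selected therefore tends to zero, uniformly in $p$ and $\nu$.

**• Vector measurements: every true cube is selected.** Fix $H\in\mathcal H$. For $j<k$ in $\mathcal W$, define $B^H_{jk}$ and $d^H_{jk}$ as in (5), with $z^H(j/N)$ and $z^H(k/N)$ in place of $y_j$ and $y_k$. Write $s=(k-j)/N$.

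By (H1) and (H2), the radius of $B^H_{jk}$ exceeds $u\sqrt s$ with probability at most $C/u^2$. Applying (D1) with $r=u\sqrt s$ and Markov's inequality, we get
$$P\big(\hat m_{\mathcal R}(B^H_{jk})>u^{n+2}s^{n/2}\big)\le C/u^2,\qquad u\ge1 .$$
Integrating this tail gives a constant $c_1>0$ such that
$$E\log\frac{d^H_{jk}}{\max\{(k-j)/N,\ s_0\}}\le c_1. \tag{D3}$$
The logarithm in (D3) is nonnegative.

Set $K=\exp(3|\mathcal H|c_1/\varepsilon)$. Let $M$ be the largest power of two not exceeding $(\log_2N)/(n(n+2))$, and put
$$J=\lfloor\log_2(N\sigma/K)\rfloor,\qquad A=\lfloor|\mathcal W|\,2^{-J-M}\rfloor .$$
We have $2^J=N^{n/(n+2)+o(1)}$ and $Ns_0=N^{(n-2)/n+o(1)}$, and these two exponents differ by $4/(n(n+2))$. Hence, for large $N$,
$$M\ge2^{10},\qquad2^{J-M}\ge Ns_0\ge1,\qquad A\ge N^{1/(n+2)}. \tag{D4}$$

The set $S_H=\{k\in\mathcal W:\lambda_k=0,\ H_k=H\}$ contains each index independently with probability $q\ge\pi_0\Lambda p_*$. The identity
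$$p_*\,N\sigma\log N=\big(4(n+2)\big)^{-2/(n+2)}$$
shows that $q2^JM\ge2^9$ once $\Lambda$ is a sufficiently large constant. By Proposition 4.2, with probability at least $1-1/A$ the set $S_H$ contains a sequence $i_1<\dots<i_\ell$ satisfying (7).

Choose this sequence as a function of $S_H$ alone. It is then independent of $(x,v,\hat m_{\mathcal R})$, and hence of all the $d^H_{jk}$. Condition on $S_H$, sum (D3) over the $\ell-1$ links, and apply Markov's inequality to the sum. With conditional probability at least $1-\varepsilon/(3|\mathcal H|)$, and using (D4),
$$\prod_{r<\ell}d^H_{i_ri_{r+1}}\le\prod_{r<\ell}\frac KN\max\{i_{r+1}-i_r,\ 2^{J-M}\}.$$

Along the sequence, $d^H$ coincides with $d$. On $\Omega_0$, all its observations lie in the cube that contains $z^H(t)$. Since $N\sigma/K\ge2^J$, relations (6) and (7) give, for large $N$,
$$\Gamma_{i_\ell}\ge\prod_{r<\ell}\Big(\frac\sigma{d_{i_ri_{r+1}}}\Big)^{1+n/2}\ge2^A\ge N^2 .$$
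That cube is therefore selected. Summing over $H\in\mathcal H$ and adding the earlier bounds, the total failure probability is at most $2\varepsilon/3+o(1)$, uniformly in $p\ge\Lambda p_*$ and $\nu$. ∎

## Appendix E. Proof of Theorem 3.1

*(a)* Combine Proposition 3.2 and Lemma A.1.

*(b)* Let $\mathbf Q_m=\big(\mathcal Q_{2^{-m}}(i2^{-m})\big)_{1\le i\le2^m}$. The $\sigma$-fields generated by these variables increase with $m$. By continuity of the curves, their union generates $\sigma(\mathcal Z(t),0\le t\le1)$. By martingale convergence and truncation, there are $m$ and a bounded function $\psi$ such that
$$E|x(\tau)-\psi(\mathbf Q_m)|^2\le\mathcal E_{\mathcal Z}+\varepsilon/2 .$$
Choose $\eta>0$ such that $E[(|x(\tau)|+\sup|\psi|)^2;\Omega]\le\varepsilon/2$ whenever $P(\Omega)\le\eta$. This choice depends only on $\psi$ and the law of $x(\tau)$.

Apply Theorem 4.1 at each time $i2^{-m}$, with failure probability $\eta2^{-m}$ and with $\delta\le2^{-m}$ a sufficiently small power of two. Replacing each selected cube by the cube of side $2^{-m}$ that contains it gives an estimate $\hat{\mathbf Q}_m$. Let $\Lambda$ and $N_0$ be the largest of the $2^m$ resulting constants. Then $P(\hat{\mathbf Q}_m\ne\mathbf Q_m)\le\eta$ for all $N\ge N_0$, $p\ge\Lambda p_*$ and $\nu$. The estimator $\hat x_N=\psi(\hat{\mathbf Q}_m)$ has the required error.

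*(c)* For a deterministic matrix $H$, the vector $Y$ is a function of the path $z^H$ and of the variables $(\lambda_k,w_k)$, which are independent of $(x,v)$. Hence $\mathcal E_N(p,\nu)\ge\mathcal E_{\mathcal Z}$. Part (b) with $p=1$ then gives $\mathcal E_N(1,\nu)\to\mathcal E_{\mathcal Z}$. ∎
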